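\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\go}{\mathsf{go}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\en}{\mathsf{en}}
\newcommand{\code}{\mathrm{code}}

\title{\bf On the Limits of Exact Modular Control\\ by Two Locally Nonblocking Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Komenda, Masopust and van Schuppen study when two supervisors, each nonblocking for its local plant, achieve a conditionally decomposable specification exactly. Under full observation, they reduce the question to the prefix-closure of the specification. We determine how far this reduction extends when supervisors may mark only words that the local plant marks. For every fixed coordinator alphabet with at least two events, the problem is polynomial, EXPTIME-complete, 2EXPTIME-complete or $\Sigma^1_1$-complete, depending only on which coordinator events are controllable and observable. The prefix-closed version is always polynomial. Undecidability occurs already for a nonblocking plant with a one-state coordinator and a single unobservable event.
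\end{abstract}

\section{Introduction and motivation}
  We study the exact control of a discrete-event system composed of two synchronized components. In the theory of Ramadge and Wonham~\cite{RW87}, to achieve a given language exactly is usually the easy task, and to find a good achievable sublanguage is the hard one. For two partially observing supervisors, a language is achievable if and only if it is controllable and coobservable~\cite{RW92}, which can be tested in polynomial time~\cite{RWi95}. In contrast, it is undecidable whether some sublanguage can be achieved without blocking~\cite{Thistle,Tripakis}, or whether a language has a nonempty decomposable sublanguage~\cite{Lin}.

  Modular control adds a requirement: every local supervisor should be nonblocking for its own plant. In coordination control~\cite{JDEDS,relaxed}, the local closed loops are confined to the projections of the specification. Komenda, Masopust and van Schuppen~\cite{KMS} noticed that this confinement loses solutions, and removed it. We state their problem with a set $\Sigma_o$ of observable events. They treat the case where all events are observable.

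  \begin{problem}\label{prob}
    The input consists of generators $G_1$ and $G_2$ over $\Sigma_1$ and $\Sigma_2$, an alphabet $\Sigma_k$ with $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma_1\cup\Sigma_2$, the sets $\Sigma_c$ and $\Sigma_o$ of controllable and observable events, and a generator of a nonempty language $K\subseteq L_m(G_1\|G_2)$. Both $K$ and $\overline K$ are conditionally decomposable. The coordinator $G_k=P_k(G_1)\|P_k(G_2)$ and the local plants $H_i=G_i\|G_k$ are not part of the input. Decide whether there are nonblocking supervisors $S_i$ for $H_i$, $i=1,2$, with
    \[
      L_m(S_1/H_1)\parallel L_m(S_2/H_2)=K
      \quad\text{and}\quad
      L(S_1/H_1)\parallel L(S_2/H_2)=\overline K .
    \]
    The {\em prefix-closed version\/} ignores marking and nonblockingness, and asks only for the second equation.
  \end{problem}

  The existence results of~\cite[Proposition~1 and Theorem~1]{KMS} answer Problem~\ref{prob} by solving its prefix-closed version. The authors remark that their approach extends to partial observation, and they call for relaxations of coordination control that capture more solutions of Problem~\ref{prob}. The following theorem shows how far this can be taken.

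  \begin{theorem}[Classification]\label{thm:main}
    Fix an alphabet $\Sigma_k$ with at least two events, together with the sets $\Sigma_k\cap\Sigma_c$ and $\Sigma_k\cap\Sigma_o$. The remaining events are part of the input. Supervisors may mark only words marked by their local plants. Then Problem~\ref{prob} is
    \begin{enumerate}
      \item[(a)] in P, if all events of $\Sigma_k$ are observable and controllable;
      \item[(b)] EXPTIME-complete, if all are observable and at least one is uncontrollable;
      \item[(c)] 2EXPTIME-complete, if all are uncontrollable and at least one is unobservable;
      \item[(d)] $\Sigma^1_1$-complete, hence undecidable, in the remaining case, where $\Sigma_k$ contains a controllable event and an unobservable event (possibly the same one).
    \end{enumerate}
    For $|\Sigma_k|\le1$, the problem is decidable.
  \end{theorem}

  Here $\Sigma^1_1$ is the first existential level of the analytical hierarchy. The prefix-closed version is always in P. Thus, in cases (b)--(d), there is no polynomial-time reduction to it of any kind, and this conclusion needs no complexity assumption.

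  The lower bound in (b) holds under full observation, so its relation to~\cite{KMS} needs an explanation. By the definitions in~\cite{KMS}, a closed loop marks only words that the plant marks. The proof of their Theorem~1, however, marks all words of a local closed loop that lie outside the projection of $\overline K$. This is harmless if supervisors may overrule the marking of the plant. Otherwise a hypothesis is missing, and we supply one: it suffices that the plant be nonblocking. Neither remedy helps in case~(d). There the lower bound holds for nonblocking plants, and also for supervisors that overrule the marking on the basis of their observations.

  The closest earlier results are the undecidability theorems of Thistle~\cite{Thistle} and Tripakis~\cite{Tripakis}. In those, the closed-loop behavior is the unknown. In our undecidable instances it is prescribed, and two supervisors with two states each achieve it without global blocking. Unobservable shared events also underlie the recent proof that observation consistency is undecidable~\cite{Miao}, which concerns a structural condition on the plant. The relation between decomposability and coobservability is studied in~\cite{KM}. We are not aware of an earlier lower bound for Problem~\ref{prob}.

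  Our proofs use several known techniques. Expressing supervisor synthesis in a modal logic follows Arnold, Vincent and Walukiewicz~\cite{AVW}. Letting a nondeterministic automaton find an error in a computation is due to Meyer and Stockmeyer~\cite{MS}, and checking a secretly chosen tape cell is due to Reif~\cite{Reif}. Comparing the answers of two agents whose inputs differ by a hidden shift is familiar from distributed synthesis~\cite{PR}. The new step is to carry out these simulations on words that never occur in the global closed loop.

  Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:exist} shows when the reduction to the prefix-closure is valid and gives the upper bounds. Sections~\ref{sec:lower} and~\ref{sec:undec} give the lower bounds. Section~\ref{sec:comp} relates the results to coordination control and to decentralized control. The proofs are in the appendix.

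\section{Preliminaries and definitions}\label{sec:prelim}
  We follow~\cite{CL08,KMS}. A {\em generator\/} $G$ is a deterministic finite automaton with a partial transition function. It generates $L(G)$, marks $L_m(G)$, and is {\em nonblocking\/} if $L(G)$ is the prefix-closure $\overline{L_m(G)}$. When we define a generator by its marked language, we mean a nonblocking one.

  Let $\Sigma=\Sigma_1\cup\Sigma_2$, $\Sigma_u=\Sigma\setminus\Sigma_c$, $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$ and $O_i=\Sigma_{i+k}\cap\Sigma_o$. Events outside $\Sigma_k$ are {\em private}. The natural projections to $\Sigma_k^*$, $\Sigma_{i+k}^*$ and $\Sigma_o^*$ are $P_k$, $P_{i+k}$ and $Q$. We call $Q(s)$ the {\em observation\/} of $s$. For $X_i\subseteq\Sigma_{i+k}^*$, the synchronous product $X_1\|X_2=P_{1+k}^{-1}(X_1)\cap P_{2+k}^{-1}(X_2)$ satisfies
  \begin{equation}\label{eq:proj}
    P_k(X_1\|X_2)=P_k(X_1)\cap P_k(X_2),\qquad
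    P_{1+k}(X_1\|X_2)=X_1\cap P_k^{-1}P_k(X_2),
  \end{equation}
  and symmetrically for $P_{2+k}$, because any two local words with the same image under $P_k$ can be interleaved. A language $K$ is {\em conditionally decomposable\/} if $K=P_{1+k}(K)\|P_{2+k}(K)$. Equivalently, it is of the form $X_1\|X_2$. Throughout, we write
  \[
    G=G_1\|G_2,\qquad K_i=P_{i+k}(K),\qquad T=P_k(\overline K).
  \]
  The local plants satisfy $L(H_i)=P_{i+k}(L(G))$, $L_m(H_i)=P_{i+k}(L_m(G))$ and $L(H_1)\|L(H_2)=L(G)$. In particular, they are nonblocking if $G$ is.

  A {\em control map\/} for $H_i$ assigns to every $o\in O_i^*$ a set $S_i(o)\subseteq\Sigma_{i+k}$ of enabled events that contains $\Sigma_{i+k}\cap\Sigma_u$. It is {\em finite-state\/} if $S_i(o)$ depends only on the state that some finite automaton reaches on $o$. The closed loop $X_i=L(S_i/H_i)$ is the least language that contains $\eps$ and contains $s\sigma$ whenever $s\in X_i$, $s\sigma\in L(H_i)$ and $\sigma\in S_i(Q(s))$.

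  A {\em supervisor\/} is a control map together with a language $M_i\subseteq L_m(H_i)$. It marks $L_m(S_i/H_i)=X_i\cap M_i$, and it is {\em nonblocking\/} if $\overline{X_i\cap M_i}=X_i$. We call a control map {\em coreachable\/} if $\overline{X_i\cap L_m(H_i)}=X_i$.

  The language $X_1\|X_2$ is the behavior of $G$ under the conjunction of $S_1$ and $S_2$. Hence the prefix-closed version has a solution if and only if $\overline K$ is controllable, i.e., $\overline K\Sigma_u\cap L(G)\subseteq\overline K$, and coobservable~\cite{RW92}. For two supervisors, this is decidable in polynomial time~\cite{RWi95}.

  Finally, $P_k$ is an {\em $L$-observer\/} if, whenever $s\in\overline L$ and $P_k(s)t\in P_k(L)$, there is a word $u$ with $su\in L$ and $P_k(u)=t$. This property is recommended in~\cite{KMS} to keep the coordinator small.

\section{Existence of a solution}\label{sec:exist}
  We begin with a variant of the language equations of~\cite[Lemma~1]{KMS}.

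  \begin{lemma}[Characterization]\label{lem:char}
    Control maps $S_1,S_2$ solve the prefix-closed version if and only if
    \begin{align}
      X_i\cap P_k^{-1}(T)&=\overline{K_i}\quad\text{for } i=1,2,\label{eq:loc}\\
      P_k(X_1)\cap P_k(X_2)&=T.\label{eq:joint}
    \end{align}
    They are the control maps of a solution of Problem~\ref{prob} if and only if, in addition, both are coreachable.
  \end{lemma}

  We call the words of $X_i\setminus\overline{K_i}$ {\em spurious}. The other closed loop prevents them from occurring, but $S_i$ must still allow them to be completed. If the coordinator events are observable, a supervisor can recognize its spurious words. To use this, define for $o\in Q(\overline{K_i})$
  \[
    m_i(o)=(\Sigma_{i+k}\cap\Sigma_u)\cup\{\sigma\mid s\sigma\in\overline{K_i}\text{ for some $s$ with }Q(s)=o\},
  \]
  and call a control map {\em tight\/} if it agrees with $m_i$ on $Q(\overline{K_i})$.

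  \begin{lemma}\label{lem:tight}
    Let $\Sigma_k\subseteq\Sigma_o$, and let the prefix-closed version have a solution. Then every pair of tight control maps solves it, and no extension of a spurious word of such a map has its observation in $Q(\overline{K_i})$. Problem~\ref{prob} has a solution if and only if each $H_i$ has a tight coreachable control map.
  \end{lemma}

  This gives the reduction of~\cite{KMS} with explicit hypotheses, and proves Theorem~\ref{thm:main}(a).

  \begin{theorem}[Reduction to the prefix-closure]\label{thm:red}
    Let $\Sigma_k\subseteq\Sigma_o$. If $H_1$ and $H_2$ are nonblocking, or if $\Sigma_k\subseteq\Sigma_c$, then Problem~\ref{prob} has a solution if and only if its prefix-closed version has one.
  \end{theorem}

  \begin{example}\label{ex1}
    Let $L_m(G_1)=\{\eps,u\}$, $L_m(G_2)=\{\eps,zuu\}$, $\Sigma_k=\{u\}$, $\Sigma_c=\{z\}$ and $K=\{\eps\}$. Disabling $z$ solves the prefix-closed version, and under full observation the test of~\cite[Proposition~1]{KMS} succeeds. However, $L(H_1)=\{\eps,u\}$ and $L_m(H_1)=\{\eps\}$, so every supervisor for $H_1$ is blocking.
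  \end{example}

  \begin{example}\label{ex2}
    Let $L_m(G_1)=\{\eps,a,\tau,\tau\tau a\}$, $L_m(G_2)=\overline{\{\tau z\tau\}}$, $\Sigma_k=\{\tau\}$ and $K=\{\eps,\tau\}$. The events $a$ and $z$ are controllable, and $\tau$ is unobservable. The plant $G$ is nonblocking, and disabling $a$ and $z$ solves the prefix-closed version. After the empty observation, $S_1$ has to enable $\tau$ and disable $a$. Therefore the spurious word $\tau\tau$ cannot be completed.
  \end{example}

  Coordinator events that label no transition can be added to both examples. Thus, the reduction is valid for all plants exactly when $\Sigma_k\subseteq\Sigma_o\cap\Sigma_c$, and for all nonblocking plants exactly when $\Sigma_k\subseteq\Sigma_o$.

  Only equation~\eqref{eq:joint} couples the two supervisors. In the following cases, the coupling can be eliminated.

  \begin{theorem}[Upper bounds]\label{thm:upper}
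    Problem~\ref{prob} is in EXPTIME if $\Sigma_k\subseteq\Sigma_o$. It is in 2EXPTIME if $\Sigma_k\subseteq\Sigma_u$ or $|\Sigma_k|=1$.
  \end{theorem}

\section{Lower bounds in the decidable cases}\label{sec:lower}
  In Example~\ref{ex1}, an uncontrollable shared event takes the first local plant out of the specification. We now place a game behind this event.

  A {\em game\/} consists of nonempty finite sets $A,B,C$ and a nondeterministic finite automaton $N$ over $\Delta=A\times B\times C$. A {\em strategy\/} is a map $g:B^*\to A$. Its {\em plays\/} are the words $(a_1,b_1,c_1)\cdots(a_n,b_n,c_n)$, $n\ge0$, with $a_j=g(b_1\cdots b_{j-1})$ for all $j$. The strategy {\em wins\/} if $N$ accepts all its plays. The next lemma adapts the arguments of~\cite{MS,Reif} to this format.

  \begin{lemma}\label{lem:game}
    The existence of a winning strategy is 2EXPTIME-hard. It is EXPTIME-hard for games with $|C|=1$.
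  \end{lemma}

  In the reduction, $G_1$ runs the game and reports each round by coordinator events, while $G_2$ runs $N$ on the reports. The projection that defines the coordinator hides the choices of $N$.

  \begin{theorem}\label{thm:lower}
    Problem~\ref{prob} is EXPTIME-hard in case (b) of Theorem~\ref{thm:main}, even under full observation, and 2EXPTIME-hard in case (c). Both bounds hold for $K=\{\eps\}$ and nonblocking components $G_1$ and $G_2$.
  \end{theorem}

\section{Undecidability}\label{sec:undec}
  Now let $\Sigma_k$ contain a controllable event $c$ and an unobservable event. Then a spurious word can look like a legal one. To complete the spurious word, a supervisor may have to enable $c$. It then also enables $c$ after the legal word, and relies on the other supervisor to disable it. The other supervisor has spurious words of its own. These conflicting demands can express a tiling problem.

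  \begin{theorem}\label{thm:undec}
    Problem~\ref{prob} is $\Sigma^1_1$-complete in case (d) of Theorem~\ref{thm:main}. It is $\Sigma^1_1$-hard for instances in which
    \begin{enumerate}
      \item[(i)] all private events are observable, and $G$ is nonblocking;
      \item[(ii)] $L(G_k)=L_m(G_k)=\Sigma_k^*$, and $P_k$ is an $L(G_i)$- and an $L_m(G_i)$-observer for $i=1,2$;
      \item[(iii)] the prefix-closed version is solved by control maps with two states.
    \end{enumerate}
    Hardness persists if we require $M_i=L_m(H_i)$. It also persists if $M_i$ instead ranges over all sets of the form $Q^{-1}(M)$, whether or not they are contained in $L_m(H_i)$.
  \end{theorem}

  We describe the instances here and verify them in the appendix.

\subsection{Recurring tilings}
  Let $D=\{1,\dots,n\}$, let $E_{10},E_{01}\subseteq D\times D$ be nonempty, and let $E_{00}$ be the identity on $D$. A {\em tiling\/} is a map $t:\mathbb N^2\to D$ such that
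  \[
    (t(x,y),\,t(x+\alpha,y+\beta))\in E_{\alpha\beta}
  \]
  for all $x,y\ge0$ and $\alpha\beta\in\{00,10,01\}$. It is {\em recurring\/} if $t(0,y)=1$ for infinitely many $y$. The existence of a recurring tiling is $\Sigma^1_1$-complete~\cite{Harel}. The existence of a tiling that is periodic in both coordinates is undecidable~\cite{GK}.

\subsection{The plant and the specification}
  One of the following two cases applies to $\Sigma_k$.
  \begin{enumerate}
    \item[I.] There are distinct $h,e\in\Sigma_k$ with $h$ unobservable and $e$ controllable. We put $c=e$.
    \item[II.] Otherwise, one event $h$ is both the only unobservable and the only controllable event of $\Sigma_k$. We choose another event $e\in\Sigma_k$, which is observable and uncontrollable, and put $c=h$.
  \end{enumerate}
  Both $\Sigma_1$ and $\Sigma_2$ contain $\Sigma_k$. The private events of $G_i$ are $a_i$, $f_i$, $z_i$ and the {\em tile letters\/} $D_i=\{[d]_i\mid d\in D\}$. In Case~I, there is one more private event $b_i$. In Case~II, $b_i$ is another name for $e$. All private events are observable, and only $z_1$ and $z_2$ among them are controllable. We use the following notation.
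  \[
    \begin{array}{l|ccc}
       & \Omega_i & \hat b_i & \mathit{Dir}\\ \hline
      \text{Case I} & D_i\cup\{b_i,h\} & b_ih & \{00,10,01\}\\
      \text{Case II} & D_i\cup\{e\} & e & \{00,10\}
    \end{array}
  \]

  The {\em legal words\/} form the prefix-closed languages
  \[
    W_i=\overline{\{h^de\mid d\in D\}\,\{a_i,h\}^*\,e\,\Omega_i^*}.
  \]
  For $d\in D$ and $\alpha\beta\in\mathit{Dir}$, let
  \[
    V_i(d,\alpha\beta)=h^de\,(a_ih)^*a_i^\alpha\,e\,(D_i\cup\{\hat b_i\})^*\,b_i^\beta\,D_i^*\ \subseteq\ W_i .
  \]
  The {\em conflict words\/} are
  \[
    F_1=\bigcup_{d\in D}V_1(d,00)\,[d]_1\,c,\qquad
    F_2=\bigcup_{\alpha\beta\in\mathit{Dir}}\ \bigcup_{(d,d')\notin E_{\alpha\beta}}V_2(d,\alpha\beta)\,[d']_2\,c .
  \]
  The {\em goal words\/} are
  \begin{align*}
    Y_1&=\begin{cases}
      e\,a_1^*\,e\,b_1^*\,D_1^+\,c & \text{in Case I},\\[2pt]
      \bigcup_{(d,d')\in E_{01}} e\,a_1^*\,e\,b_1^*\,D_1^*\,[d]_1\,c\ b_1\,D_1^*\,[d']_1\,c & \text{in Case II},
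    \end{cases}\\
    Y_2&=h^{n+1}e\,a_2^*\,e\,b_2^*\,D_2^+\,c\ \cup\ h^{n+2}e\,e\,([1]_2\,b_2)^*\,[1]_2\,c .
  \end{align*}
  With $J_i=(W_i\cup F_i\cup Y_i)f_i$, the instance is
  \begin{equation}\label{eq:inst}
    L_m(G_i)=J_i\cup\overline{J_i}\,z_i\,\Sigma_k^*,\qquad K=W_1f_1\parallel W_2f_2 .
  \end{equation}

  An {\em $(x,y,d)$-observation\/} of the $i$th supervisor is a word $Q(e\,a_i^x\,e\,\omega\,[d]_i)$, where $\omega\in(D_i\cup\{b_i\})^*$ contains $b_i$ exactly $y$ times. The observation determines the triple $(x,y,d)$. By enabling $c$ after it, the supervisor claims that tile $d$ lies at $(x,y)$. The goal words force the supervisors to make claims, and the conflict words force the claims to fit together.

  The two cases differ in the vertical direction. In Case~II, both supervisors see the coordinate $y$, so a hidden shift of $y$ is impossible. On the other hand, $c$ is then unobservable, and a single goal word can collect claims in two consecutive rows.

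  \begin{corollary}\label{cor:mem}
    In case (d) of Theorem~\ref{thm:main}, some instance has a solution but no solution with computable control maps. Moreover, it is undecidable whether an instance has a solution with finite-state control maps.
  \end{corollary}

\section{Comparison with coordination and decentralized control}\label{sec:comp}
  The relaxed coordination control problem requires $L_m(S_i/H_i)\subseteq K_i$, which rules out spurious words. Under partial observation, its solvability is characterized by conditional controllability, closedness and observability~\cite[Theorem~7]{relaxed}, all of which are decidable. These results are not affected by ours. What Theorem~\ref{thm:undec} shows is that the gap between this framework and Problem~\ref{prob} cannot be closed in case~(d). Every decidable sufficient condition misses some solvable instance.

  Normality does not change this. Take $\Sigma_k=\{h,e\}$ with $h$ uncontrollable and unobservable, and $e$ controllable and observable. In~\eqref{eq:inst}, $h$ is then the only unobservable event. Hence $\Sigma_c\subseteq\Sigma_o$, and every local closed loop is normal.

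  One may ask why spurious words should matter if they never occur. In~\eqref{eq:inst}, they occur as soon as the other supervisor fails and disables nothing. Control under such failures is the subject of reliable decentralized supervision~\cite{TU,LL}, where the surviving supervisors have to maintain the specification. If the survivor only has to keep the plant nonblocking, the problem is undecidable.

  \begin{corollary}\label{cor:dec}
    The following problem is $\Sigma^1_1$-complete. Given a generator $G$, a regular language $K\subseteq L_m(G)$, and the observable and controllable events of two supervisors, decide whether there are control maps $S_1,S_2$ such that $L(S_1\wedge S_2/G)=\overline K$ and $\overline{L(S_i/G)\cap L_m(G)}=L(S_i/G)$ for $i=1,2$.
  \end{corollary}

\section{Conclusion and further discussion}
  Allowing local supervisors to exceed the projected specification yields more solutions. If the coordinator events are observable and the plant is nonblocking, their existence can still be tested in polynomial time. Without the second assumption the problem is EXPTIME-complete, and without the first it is undecidable. Thus, a complete and effective extension of~\cite{KMS} to partial observation must either restrict the instances or give up local nonblockingness.

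  We have treated two subsystems only. For a coordinator with one event that is uncontrollable or unobservable, we have shown decidability but have not determined the exact complexity. The bounds of Theorem~\ref{thm:lower} use coordinators of exponential size, and we do not claim them for projections with the observer property.

\appendix
\section*{Appendix}
  This appendix contains the proofs. Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:red}--\ref{thm:undec}.

  \begin{proof}[Proof of Lemma~\ref{lem:char}]
    If $X_1\|X_2=\overline K$, then~\eqref{eq:proj} gives~\eqref{eq:joint}. It also gives $\overline{K_1}=X_1\cap P_k^{-1}P_k(X_2)=X_1\cap P_k^{-1}(T)$, and likewise for $\overline{K_2}$. Conversely, assume~\eqref{eq:loc} and~\eqref{eq:joint}. Then $\overline K\subseteq X_1\|X_2$. Every $s\in X_1\|X_2$ has $P_k(s)\in T$, hence $P_{i+k}(s)\in\overline{K_i}$ for both $i$, hence $s\in\overline K$ by conditional decomposability.

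    The control map of a nonblocking supervisor is coreachable, since $M_i\subseteq L_m(H_i)$. For the converse, we adjust the marking used in~\cite{KMS} and put
    \[
      M_i=K_i\cup\bigl(L_m(H_i)\setminus\overline{K_i}\bigr).
    \]
    A word of $\overline{K_i}$ extends to a word of $K_i\subseteq X_i\cap M_i$. A spurious word extends to a word of $X_i\cap L_m(H_i)$, which is again spurious and therefore lies in $M_i$. So both supervisors are nonblocking. The product of their marked languages contains $K$. Every word of this product belongs to $\overline K$, so its projections belong to $\overline{K_i}\cap M_i=K_i$, and the word belongs to $K$.
  \end{proof}

  \begin{proof}[Proof of Lemma~\ref{lem:tight}]
    Let $S_1',S_2'$ solve the prefix-closed version, with closed loops $X_i'$. Since $\overline{K_i}\subseteq X_i'$, we have $m_i(o)\subseteq S_i'(o)$ for all $o\in Q(\overline{K_i})$.

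    Let $S_1,S_2$ be tight. Then $\overline{K_i}\subseteq X_i$. If $s\in\overline K$ and $s\sigma\in X_1\|X_2$, then $S_i'$ also enables $\sigma$ after $s$ for each $i$ with $\sigma\in\Sigma_{i+k}$. Hence $s\sigma\in X_1'\|X_2'=\overline K$. By induction, $X_1\|X_2=\overline K$.

    By~\eqref{eq:loc}, a spurious word has its image under $P_k$ outside $T$. So do its extensions, because $T$ is prefix-closed. As $P_k=P_kQ$, the observations of all these words lie outside $Q(\overline{K_i})$.

    If both tight maps are coreachable, Lemma~\ref{lem:char} gives a solution. Conversely, let $S_1',S_2'$ come from a solution. Define $S_i$ as $m_i$ on $Q(\overline{K_i})$ and as $S_i'$ elsewhere. Then $\overline{K_i}\subseteq X_i\subseteq X_i'$. The words of $\overline{K_i}$ extend to $K_i$, and a spurious word of $X_i$ has the same continuations in $X_i$ as in $X_i'$. Thus $S_i$ is coreachable.
  \end{proof}

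  \begin{proof}[Proof of Theorem~\ref{thm:red}]
    One implication is trivial. For the other, take the tight maps that enable everything outside $Q(\overline{K_i})$. By Lemma~\ref{lem:tight}, it suffices to complete their spurious words. Nothing is disabled after such a word, so this is possible if $H_i$ is nonblocking.

    If $\Sigma_k\subseteq\Sigma_c$, there are no spurious words. Indeed, a shortest one has the form $s\sigma$ with $s\in\overline{K_i}$ and $P_k(s\sigma)\notin T$. Hence $\sigma\in\Sigma_k\subseteq\Sigma_c$. By tightness, $s'\sigma\in\overline{K_i}$ for some $s'$ with $Q(s')=Q(s)$. Then $P_k(s\sigma)=P_k(s'\sigma)\in T$, a contradiction.
  \end{proof}

  \begin{proof}[Proof of Theorem~\ref{thm:upper}]
    We use propositional dynamic logic with deterministic atomic programs, where a program is given by a nondeterministic automaton over atomic programs and tests. The formula $[\pi]\varphi$ says that $\varphi$ holds after every execution of $\pi$, and $\langle\pi\rangle\varphi$ says that it holds after some execution. Satisfiability in this logic (ADPDL) is decidable in exponential time~\cite{VW}.

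    Fix $i$. The atomic programs are the events of $O_i$, and there is a proposition $\en_\sigma$ for every $\sigma\in\Sigma_{i+k}\cap\Sigma_c$. We write $\Box$ for $[O_i^*]$ and always include the conjunct $\Box\bigwedge_{a\in O_i}\langle a\rangle\true$. In a model, every $o\in O_i^*$ then leads from the root to a unique state, where the propositions $\en_\sigma$ define $S_i(o)$. Every control map arises in this way from a model on the tree $O_i^*$.

    For a generator $R$, a state $p$ and a state or set of states $F$, let $R(p,F)$ be the following program. Take $R$ with initial state $p$ and final states $F$. Replace each label $\sigma$ by the test $\en_\sigma?$ if $\sigma\in\Sigma_{i+k}\cap\Sigma_c$, and by $\true?$ otherwise. If $\sigma\in O_i$, follow the test by the atomic program $\sigma$. The executions of this program are the paths of $R$ from $p$ to $F$ on which $S_i$ disables no event.

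    \medskip\noindent{\em The case $\Sigma_k\subseteq\Sigma_o$.}
    We first test the prefix-closed version. By Lemma~\ref{lem:tight} and symmetry, it remains to express that $S_1$ is tight and coreachable by a formula of polynomial size. We may assume that the generator of $K$ is nonblocking. We add two families of propositions.
    \begin{itemize}
      \item For a state $q$ of the generator of $K$, $\kappa_q$ holds at $o$ if some $w\in\overline K$ with $QP_{1+k}(w)=o$ leads to $q$.
      \item For a state $r$ of $G_2$, $\rho_r$ holds at $o$ if some word of $L(G_2)$ leads to $r$ and has the same projection to $(\Sigma_2\cap\Sigma_k)^*$ as $o$.
    \end{itemize}
    By the subset construction, their values at $\eps$ are computable in polynomial time, and each value at $oa$ is a disjunction of values at $o$. So these meanings are enforced by a formula of polynomial size. Tightness is expressed by
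    \[
      \Box\Bigl(\bigvee_q\kappa_q\ \to\ \bigwedge_{\sigma}\bigl(\en_\sigma\leftrightarrow\bigvee_{q:\ \sigma\text{ is defined at }q}\kappa_q\bigr)\Bigr).
    \]

    Let $q_0$ be the initial state of $G$ and $F$ its set of marked states. Suppose that $s\in L(H_1)$ takes $G_1$ to $p$. Since $\Sigma_k\subseteq\Sigma_o$, the words $w\in L(G)$ with $P_{1+k}(w)=s$ reach exactly the states $(p,r')$ for which $\rho_{r'}$ holds at $Q(s)$. The languages of $H_1$ are the projections of those of $G$. Therefore coreachability is expressed by
    \[
      \bigwedge_{(p,r)}\bigl[G(q_0,(p,r))\bigr]\ \bigvee_{r'}\Bigl(\rho_{r'}\wedge\bigl\langle G((p,r'),F)\bigr\rangle\true\Bigr).
    \]

    \medskip\noindent{\em A range problem.}
    Let $U\subseteq\Sigma_{i+k}^*$ have a deterministic automaton of exponential size. We claim that the existence of a coreachable $S_i$ with $\overline{K_i}\subseteq X_i\subseteq U$ is decidable in doubly exponential time. Let $R$ be the product of $H_i$ with complete deterministic automata for $\overline{K_i}$ and $U$. Let $q_0$ be its initial state, and let $F$ consist of the states whose $H_i$-component is marked. Take the conjunction of
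    \begin{itemize}
      \item $[R(q_0,p)]\,\en_\sigma$, whenever a controllable $\sigma$ leads from $p$ to a state accepting for $\overline{K_i}$;
      \item $[R(q_0,p)]\,\false$, whenever $p$ is not accepting for $U$;
      \item $[R(q_0,p)]\,\langle R(p,F)\rangle\true$, for all $p$.
    \end{itemize}
    The three groups express $\overline{K_i}\subseteq X_i$ (by induction on the length of words), $X_i\subseteq U$, and coreachability. The formula has exponential size, which proves the claim.

    Condition~\eqref{eq:loc} is such a range condition, with $U=U_i=\overline{K_i}\cup(\Sigma_{i+k}^*\setminus P_k^{-1}(T))$.

    \medskip\noindent{\em The case $\Sigma_k\subseteq\Sigma_u$.}
    Controllability of $\overline K$ is necessary, so assume it. Then~\eqref{eq:loc} implies~\eqref{eq:joint}. Otherwise, let $t\sigma$ be a shortest word of $P_k(X_1)\cap P_k(X_2)$ outside $T$. There are $s_i\sigma\in X_i$ with $P_k(s_i)=t\in T$, and $s_i\in\overline{K_i}$ by~\eqref{eq:loc}. Any $s\in\{s_1\}\|\{s_2\}$ satisfies $s\in\overline K$ and $s\sigma\in L(G)$. By controllability, $s\sigma\in\overline K$, which contradicts $t\sigma\notin T$. Thus it suffices to solve the range problems for $U_1$ and $U_2$.

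    \medskip\noindent{\em The case $|\Sigma_k|=1$.}
    The prefix-closed subsets of $\Sigma_k^*$ form a chain. Given~\eqref{eq:loc}, equation~\eqref{eq:joint} therefore holds if and only if $P_k(X_i)=T$ for some $i$, that is, $X_i=\overline{K_i}$ for some $i$. It suffices to try the two pairs of upper bounds $(\overline{K_1},U_2)$ and $(U_1,\overline{K_2})$.
  \end{proof}

  \begin{proof}[Proof of Lemma~\ref{lem:game}]
    Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME~\cite{CKS}. Fix such a machine with binary branching that halts on all branches, and an input $w$. We write configurations as words of length $s>|w|+2$ over a fixed alphabet $\Lambda$. Here $s$ is polynomial in $|w|$, or $s=2^m$ with $m$ polynomial in $|w|$. Each configuration begins with a separator $\#$, which the head never visits. Halting configurations repeat forever.

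    In step $r\ge1$, the existential player chooses a bit $x_r$, and then the universal player chooses a bit $y_r$. Only the bit of the owner of the current state matters. For a fixed function $\Phi$, the concatenation $\lambda_0\lambda_1\cdots$ of the configurations is determined by the initial configuration $\lambda_0\cdots\lambda_{s-1}$ and by
    \begin{equation}\label{eq:tm}
      \lambda_{\ell+s}=\Phi(x_r,y_r,\lambda_{\ell-1},\lambda_\ell,\lambda_{\ell+1}),\qquad r=\lfloor\ell/s\rfloor+1 .
    \end{equation}
    We put $\lambda_{-1}=\#$, and $\Phi$ returns $\#$ whenever $\lambda_\ell=\#$. The machine accepts if and only if the existential player can prevent the appearance of a {\em rejecting symbol}, that is, a symbol carrying the rejecting state. We number the rounds of a play from $0$.

    \medskip\noindent{\em Polynomial $s$.}
    Let $A=\{0,1\}$, $B=\{0,1\}\times\Lambda$ and $|C|=1$. Round $\ell$ supplies $\lambda_\ell$. Round $rs$ also supplies $x_r$ in its $A$-component and $y_r$ in its $B$-component. The automaton $N$ accepts a word if it has no rejecting symbol, deviates from the initial configuration, or violates~\eqref{eq:tm}. For the last test, $N$ guesses $\ell$ and stores three symbols, two bits and two counters up to $s$. So it has polynomial size.

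    The rejected plays are exactly the correct prefixes of computations that contain a rejecting symbol. In a correct computation, the strategy chooses $x_r$ knowing $y_1,\dots,y_{r-1}$ but not $y_r$, and the symbols seen so far are determined by the earlier bits. Hence a winning strategy exists if and only if the machine accepts.

    \medskip\noindent{\em Exponential $s$.}
    Let $A=\{0,1\}\times\Lambda$, $B=\{0,1\}$ and $C=\{0,1\}^2$. Group the rounds into {\em slots\/} of $m$ rounds. An incomplete last slot is ignored. The first round of slot $\ell$ supplies $\lambda_\ell$ in its $A$-component. If $\ell=rs$, it also supplies $x_r$ and $y_r$ as before. The $C$-components of slot $\ell$ spell two $m$-bit numbers $n_\ell$ and $p_\ell$, least significant bit first.

    Call a word {\em honest\/} if $n_\ell=\ell\bmod s$ and $p_\ell=p_0$ in all its slots. A nondeterministic automaton of polynomial size accepts the dishonest words. It checks that $n_0\ne0$, or it guesses a slot $\ell$ and a bit position at which $p_{\ell+1}\ne p_\ell$ or $n_{\ell+1}\ne(n_\ell+1)\bmod s$. For the latter test, it remembers the old bit and whether all lower bits were $1$.

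    There is also a deterministic automaton of polynomial size that rejects an honest word exactly if the word contains a rejecting symbol, deviates from the initial configuration, or violates~\eqref{eq:tm} for some $\ell\equiv p_0\pmod s$. It tests $n_\ell=0$ and $n_\ell=p_\ell$ bit by bit. It stores $\min(\ell,|w|+2)$, whether the first configuration has ended, the previous symbol, the current bits $x_r,y_r$, and the three symbols around the latest slot with $n_\ell=p_\ell$. Let $N$ be the union of the two automata.

    A strategy does not see $C$, and $p_0$ is arbitrary. Hence it wins if and only if, for every sequence of $B$-letters, it writes a correct computation without a rejecting symbol. Such a strategy yields a winning strategy of the existential player. The converse holds as well, because $\lambda_{rs}=\#$ does not depend on $y_r$, and the remaining symbols of that configuration are written after $y_r$ is revealed.
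  \end{proof}

  \begin{proof}[Proof of Theorem~\ref{thm:lower}]
    Choose distinct $h,e\in\Sigma_k$ with $h$ uncontrollable. In case (c), choose $h$ unobservable. Take a game, with $|C|=1$ in case (b). We may assume that $N$ is complete and has one initial state $q_0$. Enumerate $\Delta$ as $\delta_1,\delta_2,\dots$, and define the injective morphism $\code(\delta_j)=h^je$.

    Both components have all of $\Sigma_k$ in their alphabets. The private events of $G_1$ are $\go$, $\fin$ and the elements of the disjoint sets $A,B,C$. Those of $G_2$ are $z$ and the states of $N$. The controllable private events are $z$ and the elements of $A$. All private events are observable, except for the elements of $C$ in case (c).

    Let $\mu$ be the morphism with $\mu((a,b,c))=\go\,a\,b\,c\,\code((a,b,c))$. Let $R$ consist of the words $q_0\,\code(\gamma_1)\,q_1\cdots\code(\gamma_j)\,q_j$, where $j\ge0$ and $q_0,\dots,q_j$ is a run of $N$ on $\gamma_1\cdots\gamma_j\in\Delta^*$. Let $R_{acc}\subseteq R$ correspond to the accepting runs. Put
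    \[
      L_m(G_1)=\{\eps\}\cup h\,\mu(\Delta^*)\,\fin,\qquad
      L_m(G_2)=\{\eps\}\cup zhR_{acc}\cup zhRe,\qquad K=\{\eps\}.
    \]
    Both generators have polynomial size, and
    \[
      P_k(L_m(G_2))=\{\eps\}\cup h\,\code(L(N))\cup h\,\code(\Delta^*)\,e ,
    \]
    where $L(N)$ is the language accepted by $N$. The sets $\code(\Delta^*)$ and $\code(\Delta^*)e$ are disjoint. Hence $L(H_1)=L(G_1)$ and $L_m(H_1)=\{\eps\}\cup h\,\mu(L(N))\,\fin$.

    Disabling $z$ is coreachable and gives $X_2=\{\eps\}$. Then $X_1\|X_2=\{\eps\}$ for every $S_1$, because $G_1$ begins with the shared event $h$. By Lemma~\ref{lem:char}, a solution exists if and only if $H_1$ has a coreachable control map.

    Let $g$ be winning. Let $S_1$ disable all elements of $A$ except $g(\beta)$, where $\beta$ is the sequence of $B$-letters observed so far, and let it disable nothing else. Every nonempty word of $X_1$ extends in $X_1$ to $h\,\mu(\pi)\,\fin$ for a play $\pi$ of $g$. This word is marked, so $S_1$ is coreachable.

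    Conversely, let $S_1$ be coreachable. We define $g(\beta)$ by induction on $|\beta|$, with the following invariant. For all plays $\pi$ with $B$-sequence $\beta$, the words $h\mu(\pi)$ belong to $X_1$ and have one common observation $o_\beta$. This holds for $\beta=\eps$, since $h$ is uncontrollable.

    For such a play $\pi$, the word $h\mu(\pi)\,\go$ belongs to $X_1$ and is unmarked. So $S_1(o_\beta\,\go)$ contains some $a\in A$, and we put $g(\beta)=a$. Then $h\mu(\pi)\,\go\,abc\in X_1$ for all $b$ and $c$. Every completion of this word continues with $\code((a,b,c))$, so $h\mu(\pi)\mu((a,b,c))\in X_1$. Its observation does not depend on $c$, because either $|C|=1$ or both $C$ and $h$ are unobservable. This preserves the invariant.

    Finally, for every play $\pi$, the word $h\mu(\pi)\,\fin$ belongs to $X_1$ and has no continuation. It is therefore marked, and $N$ accepts $\pi$. Thus $g$ wins, and Lemma~\ref{lem:game} completes the proof.
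  \end{proof}

  \begin{proof}[Proof of Theorem~\ref{thm:undec}]
    By Lemma~\ref{lem:char}, solvability means that there are two control maps satisfying an arithmetical condition. So the problem is in $\Sigma^1_1$. For hardness, consider the instance~\eqref{eq:inst}.

    \medskip\noindent{\em Properties of the instance.}
    Since $W_i$ is prefix-closed, every word of $\overline{W_1f_1}\parallel\overline{W_2f_2}$ is completed to a word of $K$ by appending the missing events $f_i$. So this product is $\overline K$, and both $K$ and $\overline K$ are conditionally decomposable. Moreover, $P_k(W_1)=P_k(W_2)$. Hence $K_i=W_if_i$, and
    \[
      T=\overline{\{h^de\mid d\in D\}\,h^*e\,h^*}\ \text{ in Case I},\qquad
      T=\overline{\{h^de\mid d\in D\}\,h^*e\,e^*}\ \text{ in Case II}.
    \]
    In both cases, $P_k(F_i)\cap T=\emptyset$.

    The event $z_i$ is possible at any time until it occurs. Afterwards, $G_i$ is marked and allows every coordinator event. This gives (i) and (ii), and shows that $H_i$ has the same languages as $G_i$.

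    A word of $\overline{J_i}\setminus\overline{K_i}$ is of one of three kinds:
    \begin{itemize}
      \item it belongs to $F_i\{\eps,f_i\}$, and so begins with $h^de$ for some $d\in D$;
      \item $i=1$, and it begins with $e$;
      \item $i=2$, and it begins with $h^{n+1}$.
    \end{itemize}
    All these words have their images under $P_k$ outside $T$, and words of different kinds have different images. Furthermore, $c$ never occurs after a tile letter in a word of $W_i$. We obtain the following criterion.
    \begin{quote}
      $(\ast)$ Suppose that each $S_i$ always disables $z_i$, and otherwise disables at most $c$, and this only after a tile letter has occurred. Then $\overline{K_i}\subseteq X_i\subseteq\overline{J_i}$, and~\eqref{eq:loc} holds. Equation~\eqref{eq:joint} holds if $P_k(F_1\cap X_1)\cap P_k(F_2\cap X_2)=\emptyset$.
    \end{quote}
    Disabling $z_i$ always, and $c$ from the first tile letter on, gives $F_i\cap X_i=\emptyset$. This proves (iii).

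    \medskip\noindent{\em From a recurring tiling to a solution.}
    Let $t$ be a recurring tiling. Let $S_i$ always disable $z_i$, disable $c$ after every $(x,y,d)$-observation with $d\ne t(x,y)$, and enable everything else.

    Suppose that $w_ic\in F_i\cap X_i$ for $i=1,2$ and $P_k(w_1)=P_k(w_2)$. The common image is $h^deh^xeh^y$ in Case~I and $h^deh^xee^y$ in Case~II, for some $d,x,y$. By the definition of $F_i$, the word $w_1$ has an $(x,y,d)$-observation, and $w_2$ has an $(x+\alpha,y+\beta,d')$-observation with $(d,d')\notin E_{\alpha\beta}$. Both supervisors enable $c$, so $d=t(x,y)$ and $d'=t(x+\alpha,y+\beta)$. This is impossible for a tiling. By $(\ast)$, equations~\eqref{eq:loc} and~\eqref{eq:joint} hold.

    It remains to check coreachability. Words ending with $f_i$ are marked, and words of $W_i\cup F_i\cup Y_i$ are completed by $f_i$. Every other word of $X_i$ is a proper prefix of a goal word. We extend it within $X_i$ to a goal word.
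    \begin{itemize}
      \item If it begins with $h^{n+2}$, continue to a row $y$ with $t(0,y)=1$, and end with $[1]_2\,c$. This is possible because $t$ is recurring.
      \item For $Y_1$ in Case~II, suppose that the word already contains $c$. This $c$ was enabled, so it follows the letter $[t(x,y)]_1$ at some position $(x,y)$. Append $b_1$ if the word ends with $c$, and then append $[t(x,y+1)]_1\,c$.
      \item Otherwise, append $e$ until it has occurred at least twice. The word then determines a position $(x,y)$. Append $[t(x,y)]_i\,c$. For $Y_1$ in Case~II, continue as in the previous item.
    \end{itemize}
    By Lemma~\ref{lem:char}, the instance has a solution.

    \medskip\noindent{\em From a solution to a recurring tiling.}
    Let $S_1,S_2$ be a solution. By~\eqref{eq:loc}, we have $W_i\subseteq X_i$, and $z_i$ is disabled after every observation in $Q(W_i)$. Let $C_i(x,y)$ be the set of all $d$ such that $S_i$ enables $c$ after some $(x,y,d)$-observation. We first show that, for $\alpha\beta\in\mathit{Dir}$,
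    \begin{equation}\label{eq:fit}
      C_1(x,y)\times C_2(x+\alpha,y+\beta)\subseteq E_{\alpha\beta}.
    \end{equation}
    Suppose that a pair $(d,d')$ violates this, as witnessed by the observations of
    \[
      e\,a_1^x\,e\,\omega_1[d]_1\qquad\text{and}\qquad e\,a_2^{x+\alpha}\,e\,\omega_2[d']_2 .
    \]
    Put $h^d$ in front of both words. Insert $h$ after each $a_i$, except after the last $a_2$ if $\alpha=1$. In Case~I, also insert $h$ after each $b_i$, except after the last $b_2$ if $\beta=1$. This does not change the observations. It produces words $w_1\in V_1(d,00)[d]_1$ and $w_2\in V_2(d,\alpha\beta)[d']_2$ with $P_k(w_1)=P_k(w_2)$. Now $w_i\in W_i\subseteq X_i$, $w_ic\in F_i$, and $c$ is enabled after $w_i$. So $P_k(w_1)c$ belongs to $P_k(X_1)\cap P_k(X_2)$ but not to $T$. This contradicts~\eqref{eq:joint} and proves~\eqref{eq:fit}.

    Next, for $x,y\ge0$, consider the word $e\,a_1^x\,e\,b_1^y\,[1]_1$ of $G_1$ and the words
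    \[
      h^{n+1}e\,a_2^x\,e\,b_2^y\,[1]_2\qquad\text{and}\qquad h^{n+2}e\,e\,([1]_2\,b_2)^y
    \]
    of $G_2$. Each is a proper prefix of a goal word. Their only events that may be controllable are $h$ and $e$ after the observation $\eps$, and $e$ after an observation $Q(ea_i^j)$. These events are enabled, since they occur after the same observations in the legal word $he\,a_i^j\,e$. So the three words belong to the respective $X_i$.

    Every proper prefix of a goal word has its observation in $Q(W_i)$. In Case~II, this uses that $c=h$ is unobservable. Hence $z_i$ is disabled after all such prefixes. No extension of the three words lies in $W_i\cup F_i$, so along such extensions $f_i$ is possible only after a goal word. By coreachability, each of the three words extends to a word of $Y_i\cap X_i$. It follows that
    \begin{itemize}
      \item $C_1(x,y)$ and $C_2(x,y)$ are nonempty;
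      \item $1\in C_2(0,y')$ for some $y'\ge y$;
      \item in Case~II, $C_1(x,y)\times C_1(x,y+1)$ intersects $E_{01}$.
    \end{itemize}
    By the first item and~\eqref{eq:fit} for $\alpha\beta=00$, the sets $C_1(x,y)$ and $C_2(x,y)$ are the same singleton $\{t(x,y)\}$. The horizontal constraints follow from~\eqref{eq:fit}. The vertical constraints follow from~\eqref{eq:fit} in Case~I and from the third item in Case~II. By the second item, $t$ is recurring.

    \medskip\noindent{\em Other marking conventions.}
    For the control maps built from a tiling, $X_i\cap L_m(H_i)$ consists of the words of $X_i$ whose observation ends with $f_i$. The product of these two languages is $K$. So we obtain a solution under both alternative conventions. Conversely, $M_i=L_m(H_i)$ is a special case of the marking treated above.

    Finally, consider a solution in which each $M_i$ depends only on the observation. Its control maps satisfy~\eqref{eq:loc} and~\eqref{eq:joint}. For $w\in W_1$, choose $w'\in W_2$ with $P_k(w')=P_k(w)$. The word $w'f_2\in K_2$ is marked by the second supervisor, and $\{w\}\|\{w'f_2\}$ is disjoint from $K$. Hence $w\notin M_1$. By symmetry, neither supervisor marks an observation in $Q(W_i)$, so neither marks a proper prefix of a goal word. Each of the three words above must again extend to a word of $Y_i\cap X_i$, and the rest of the argument is unchanged.
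  \end{proof}

  \begin{proof}[Proof of Corollary~\ref{cor:mem}]
    The instances that have a solution with computable control maps form an arithmetical set. The solvable instances form a $\Sigma^1_1$-complete set, which is not arithmetical. So the two sets differ.

    For the second claim, delete from $Y_2$ the words beginning with $h^{n+2}$. The preceding proof then turns tilings into solutions and solutions into tilings, without the recurrence condition. A periodic tiling gives finite-state control maps, which count $x$ and $y$ modulo the period.

    Conversely, let the map $S_2$ of a solution have $m$ states. The tile $t(x,y)$ is the unique $d$ such that $S_2$ enables $c$ after some observation in $Q(e\,a_2^x\,e\,b_2^y)\,D_2^*[d]_2$. It therefore depends only on the state reached on $Q(e\,a_2^x\,e\,b_2^y)$. For $x,y\ge m$, this state does not change if $m!$ is added to $x$ or to $y$. Hence $(x,y)\mapsto t(x+m,y+m)$ is a periodic tiling. The claim follows from~\cite{GK}.
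  \end{proof}

  \begin{proof}[Proof of Corollary~\ref{cor:dec}]
    Membership in $\Sigma^1_1$ follows as before. For hardness, take $G=G_1\|G_2$ and $K$ from~\eqref{eq:inst}, and let the $i$th supervisor observe $O_i$ and control $\Sigma_{i+k}\cap\Sigma_c$. Then $L(S_1\wedge S_2/G)=X_1\|X_2$ and $L(S_1/G)=X_1\|L(G_2)$. By Lemma~\ref{lem:char} and symmetry, it suffices to show that $S_1/G$ is nonblocking if and only if $S_1$ is coreachable.

    If $S_1$ is coreachable and $w\in L(S_1/G)$, append $z_2$ to $w$ unless it has occurred, and then append a completion of $P_{1+k}(w)$ in $X_1$. The result lies in $L(S_1/G)\cap L_m(G)$. Conversely, if $s\in X_1$, then $z_2s\in L(S_1/G)$, and a marked extension of $z_2s$ in $L(S_1/G)$ projects to a completion of $s$ in $X_1$.
  \end{proof}

\begin{thebibliography}{99}

\bibitem{AVW}
A.~Arnold, A.~Vincent, and I.~Walukiewicz.
Games for synthesis of controllers with partial observation.
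{\em Theoret. Comput. Sci.}, 303(1):7--34, 2003.

\bibitem{CL08}
C.G. Cassandras and S.~Lafortune.
{\em Introduction to Discrete Event Systems}.
Springer, second edition, 2008.

\bibitem{CKS}
A.K. Chandra, D.C. Kozen, and L.J. Stockmeyer.
Alternation.
{\em J. ACM}, 28(1):114--133, 1981.

\bibitem{GK}
Yu.Sh. Gurevich and I.O. Koryakov.
Remarks on Berger's paper on the domino problem.
{\em Siberian Math. J.}, 13:319--321, 1972.

\bibitem{Harel}
D.~Harel.
Recurring dominoes: Making the highly undecidable highly understandable.
{\em Ann. Discrete Math.}, 24:51--71, 1985.

\bibitem{KM}
J.~Komenda and T.~Masopust.
Computation of controllable and coobservable sublanguages in decentralized supervisory control via communication.
arXiv:1512.03267.

\bibitem{JDEDS}
J.~Komenda, T.~Masopust, and J.H. van Schuppen.
Coordination control of discrete-event systems revisited.
{\em Discrete Event Dyn. Syst.}, 25:65--94, 2015.

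\bibitem{relaxed}
J.~Komenda, T.~Masopust, and J.H. van Schuppen.
A relaxed framework for coordination control of discrete-event systems.
arXiv:1501.07859, 2015.

\bibitem{KMS}
J.~Komenda, T.~Masopust, and J.H. van Schuppen.
On a distributed computation of supervisors in modular supervisory control.
arXiv:1609.01458, 2016.

\bibitem{Lin}
L.~Lin, A.~Stefanescu, R.~Su, W.~Wang, and A.R. Shehabinia.
Towards decentralized synthesis: Decomposable sublanguage and joint observability problems.
In {\em Proc. of ACC}, pages 2047--2052, 2014.

\bibitem{LL}
F.~Liu and H.~Lin.
Reliable supervisory control for general architecture of decentralized discrete event systems.
{\em Automatica}, 46:1510--1516, 2010.

\bibitem{MS}
A.R. Meyer and L.J. Stockmeyer.
The equivalence problem for regular expressions with squaring requires exponential space.
In {\em Proc. of SWAT}, pages 125--129, 1972.

\bibitem{Miao}
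S.~Miao, J.~Komenda, T.~Masopust, and Y.~Ji.
Supervisory control under partial observation: Where observation consistency becomes decidable.
arXiv:2609.27899, 2026.

\bibitem{PR}
A.~Pnueli and R.~Rosner.
Distributed reactive systems are hard to synthesize.
In {\em Proc. of FOCS}, pages 746--757, 1990.

\bibitem{RW87}
P.J. Ramadge and W.M. Wonham.
Supervisory control of a class of discrete event processes.
{\em SIAM J. Control Optim.}, 25(1):206--230, 1987.

\bibitem{Reif}
J.H. Reif.
The complexity of two-player games of incomplete information.
{\em J. Comput. System Sci.}, 29(2):274--301, 1984.

\bibitem{RWi95}
K.~Rudie and J.C. Willems.
The computational complexity of decentralized discrete-event control problems.
{\em IEEE Trans. Automat. Contr.}, 40(7):1313--1319, 1995.

\bibitem{RW92}
K.~Rudie and W.M. Wonham.
Think globally, act locally: Decentralized supervisory control.
{\em IEEE Trans. Automat. Contr.}, 37(11):1692--1708, 1992.

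\bibitem{TU}
S.~Takai and T.~Ushio.
Reliable decentralized supervisory control of discrete event systems.
{\em IEEE Trans. Syst. Man Cybern. B}, 30(5):661--667, 2000.

\bibitem{Thistle}
J.G. Thistle.
Undecidability in decentralized supervision.
{\em Systems Control Lett.}, 54(5):503--509, 2005.

\bibitem{Tripakis}
S.~Tripakis.
Undecidable problems of decentralized observation and control on regular languages.
{\em Inform. Process. Lett.}, 90(1):21--28, 2004.

\bibitem{VW}
M.Y. Vardi and P.~Wolper.
Automata-theoretic techniques for modal logics of programs.
{\em J. Comput. System Sci.}, 32(2):183--221, 1986.

\end{thebibliography}
\end{document}
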